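# The $\varepsilon$-Entropy of Feedforward Threshold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the $\varepsilon$-entropy in $L_1([0,1]^n)$, $n\ge2$, of a fully connected layered threshold network with hidden widths $n_1,\dots,n_L$ and one binary output. For every depth, all widths and all $\varepsilon$ below an absolute constant, it is of order

$$
nn_1\log\frac{n_1}{\varepsilon}+\max_{2\le \ell\le L}\min\left\{m_{\ell-1},\ \sum_{k=2}^{\ell}n_{k-1}n_k\log\left(2+\frac{\min(W_\ell/\varepsilon,\,m_{k-1})}{n_{k-1}}\right)\right\}.
$$

Here $W_\ell$ counts the weights between the first $\ell$ hidden layers, and $m_k$ is an explicit bound on the number of states of layer $k$. The constants depend only on $n$, and are absolute if $n\ge4\log W_L$.

Under further growth conditions we find the exact leading term. For example, fix $n\ge3$ and take $L\ge2$ layers of width $w\to\infty$, with $L=o(w^{n-2}/\log w)$, $\varepsilon\to0$ and $\log(1/\varepsilon)=o(Lw\log w)$. The entropy is then $(1+o(1))\log_2\min(Lw/\varepsilon,w^{n-1})$ bits per weight.

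## 1 INTRODUCTION

How many bits does it take to describe, to a given accuracy, the function computed by a network of a given shape? Williamson [17] built threshold networks for Lipschitz functions and measured their description length against the $\varepsilon$-entropy of the Lipschitz class. He closed by asking for a complete and tight determination of the $\varepsilon$-entropy of the network itself.

We answer this question, up to the constants described above, for layered networks of threshold nodes with unrestricted real weights. In the sup metric even one such node has infinite entropy for $\varepsilon<1/2$, so we use the $L_1$ metric. Table 1 relates our results to earlier ones.

**Table 1: Results on the size of the class computed by a network.**

| Result | Source |
|---|---|
| Upper bounds on the capacity, Vapnik–Chervonenkis (VC) dimension and entropy of networks | [2, 4, 6, 7] |
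| Lower bounds on the VC dimension of particular threshold architectures, using specially chosen inputs | [8, 12, 15] |
| The order of the logarithm of the number of Boolean functions computed, if there are no very narrow layers | [1] |
| The order of the entropy of ReLU networks with equal widths and bounded weights | [14] |
| The order of the entropy of threshold networks of all widths and depths | Theorem 5 |
| Its exact leading term, under growth conditions | Theorem 6 |

The difficulty lies in the lower bounds. A large VC dimension says nothing about a prescribed input distribution, and a count of functions does not say how far apart they are. To obtain the leading term we must also make almost every weight carry its full share of information at once, and make that information visible through a single output bit.

## 2 $\varepsilon$-ENTROPY OF A NETWORK

Logarithms are to base 2, and $[\,\cdot\,]$ is the indicator of a condition. The letters $c,C$ denote positive constants, absolute unless we say otherwise.

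A *node* computes $[w\cdot u\ge t]$, where $u$ is the output of the preceding layer. The input $x\in[0,1]^n$ is followed by hidden layers of widths $n_1,\dots,n_L$ and one output node. We write $\mathcal H_\varepsilon$ for the logarithm of the least number of $L_1$ balls of radius $\varepsilon$ that cover the functions so computed.

The usual count of the cells of a hyperplane arrangement shows that layer $k$ takes at most $m_k$ states, where

$$
m_1=\sum_{i\le n}\binom{n_1}{i},\qquad m_k=\min(m_{k-1},2^{n_k}).
$$

Put $W_\ell=\sum_{k=2}^{\ell}n_{k-1}n_k$ and

$$
S_\ell=\sum_{k=2}^{\ell}n_{k-1}n_k\log\left(2+\frac{\min(W_\ell/\varepsilon,m_{k-1})}{n_{k-1}}\right), \tag{1}
$$

$$
\Phi(\varepsilon)=nn_1\log\frac{n_1}{\varepsilon}+\max_{2\le\ell\le L}\min(S_\ell,m_{\ell-1}). \tag{2}
$$

Empty sums and maxima are zero. We abbreviate $W=W_L$ and $S=S_L$, and write $T_k$ for the term of $S$ with index $k$. Note that $W\le S$.

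We use the following bounds of Haussler [7] and Sauer [16].

**Theorem 1** *Let a class of $\{0,1\}$-valued functions have VC dimension $D$, let $\nu$ be a probability measure, and let $0<\delta\le1$. The class has a $\delta$-cover in $L_1(\nu)$ by at most $e(D+1)(2e/\delta)^D$ of its members. It has at most $\sum_{i\le D}\binom mi$ restrictions to any $m$ points.*

Nodes with $d$ inputs have VC dimension $d+1$. If their input takes at most $m$ values, they therefore have a $\delta$-cover of logarithmic size at most

$$
(d+1)\bigl(\log(2+\min(1/\delta,m/d))+C\bigr). \tag{3}
$$

We apply this one layer at a time, in the manner of [6].

**Proposition 2** *For $\varepsilon\le1/2$ we have $\mathcal H_\varepsilon\le C\Phi(\varepsilon)$. If $L\ge2$, then also*

$$
\mathcal H_\varepsilon\le Cnn_1\log\frac{n_1}{\varepsilon}+\sum_{k=2}^L\left(1+\frac1{n_{k-1}}\right)T_k+CW+C\,\frac{1+\log n_{L-1}}{n_{L-1}}\,T_L. \tag{4}
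$$

*Both bounds hold for every probability measure on the inputs.*

*Proof.* Suppose the layers before $k$ have been replaced by approximations. Replace each node of layer $k$ by a member of a $\delta_k$-cover for the distribution of the approximate layer $k-1$. The probability that the two networks disagree grows by at most $n_k\delta_k$.

Take $\delta_1=\varepsilon/(3n_1)$, take $\delta_k=\varepsilon n_{k-1}/(3W)$ for $2\le k\le L$, and take accuracy $\varepsilon/3$ at the output. By (3), the hidden layers cost at most the first three terms of (4). For $L\ge2$ the output costs at most $Cn_L\log(2+\min(W/\varepsilon,m_{L-1}))$, which is bounded by the last term. For $L=1$ the first term bounds the whole cost.

If $S_\ell\le m_{\ell-1}$ for all $\ell$, this gives $\mathcal H_\varepsilon\le C\Phi$. Otherwise let $\ell$ be the first index with $S_\ell>m_{\ell-1}$. Approximate only the first $\ell-1$ layers, using $W_{\ell-1}$ in place of $W$, and list the output on each of the remaining $m_{\ell-1}$ states. This costs at most $Cnn_1\log(n_1/\varepsilon)+CS_{\ell-1}+m_{\ell-1}\le C\Phi$ bits. ∎

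## 3 A REPRESENTATION BASED ON LABELLED JUMPS

The functions we construct look like square waves. Each weight places one jump, and the shape of that jump identifies the node responsible for it. Storing positions and permutations in weights goes back to Nechiporuk [13], Lupanov [11] and Maass [12]. Here we let the jumps of different nodes cancel in alternation. This allows almost every node to store information, and allows many layers to share one wave.

### 3.1 TABLES

A *table* has $A$ rows and $B\ge2$ *storage nodes*, which may lie in several layers. Each node has a sign. Within each layer, the table has equally many nodes of each sign.

Take $r\ge128\log B$, and give node $j$ a *label* $\lambda_j\in\{0,1\}^r$. We require that, for $j\ne j'$, the pair $(\lambda_j(v),\lambda_{j'}(v))$ takes each of the values $(0,0)$ and $(0,1)$ at least $r/8$ times. Such labels exist, since random ones fail with probability at most $2B^2e^{-r/32}<1$.

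Fix an integer $q\ge0$, common to all tables, and an integer $0\le q_k\le q$ for each layer. The *cells* of a table are the integer quadruples

$$
(a,i,v,p),\qquad 0\le a<A,\quad 0\le i<B,\quad 0\le v<r,\quad 0\le p<2^q.
$$

The cells with given $(a,i)$ form a *window* of row $a$. Let $p^{(k)}$ be the integer formed by the leading $q_k$ of the $q$ binary digits of $p$.

A *filling* makes two choices in each row $a$.

1. It assigns the nodes bijectively to the windows, $j\mapsto i_{aj}$, so that the nodes of each layer occur with signs $+,-,+,-,\dots$
2. It gives each node $j$ of layer $k$ a position $0\le\pi_{aj}<2^{q_k}$.

Node $j$ *fires* at a cell if $i>i_{aj}$, or if $i=i_{aj}$ and $p^{(k)}+\lambda_j(v)>\pi_{aj}$. Equivalently, it fires when

$$
G_j:=(2^q+1)i+p^{(k)}+\lambda_j(v)-\tau_j(a)\ge0,\qquad \tau_j(a)=(2^q+1)i_{aj}+\pi_{aj}+\tfrac12. \tag{5}
$$

The *pattern* of the filling is the parity of the number of the table's nodes that fire. By alternation, the signed sum of its nodes in any one layer is 0 or 1. It equals that layer's contribution to the parity.

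For a system of tables, let $B_k$ denote the number of nodes that a table has in layer $k$, and put

$$
P=\sum_{\text{tables}}AB,\qquad E=\sum_{\text{tables}}A\sum_kB_k(q_k+\log B).
$$

**Lemma 3** *Suppose the cells are disjoint subsets of $[0,1]^n$, each of volume at least $\kappa$. Suppose that for every filling of the system, some network computes its pattern on the cells. Then*

$$
\mathcal H_\varepsilon\ge E-4P-2\varepsilon/\kappa. \tag{6}
$$

*Proof.* A row has $B!/\prod_k\binom{B_k}{B_k/2}\ge(B/2e)^B$ admissible bijections. Hence there are at least $2^{E-3P}$ fillings.

In a window occupied by node $j$ with position $\pi$, the pattern is $i+[p\ge t(v)]$ modulo 2, where

$$
t(v)=(\pi+1-\lambda_j(v))2^{q-q_k}.
$$

So two occupants $(j,\pi)$ and $(j',\pi')$ give patterns differing on exactly $\|t-t'\|_1$ cells. If $j=j'$, this number is at least $r|\pi-\pi'|$. If $j\ne j'$, it is at least $r/8$. Indeed, $t$ takes one value on the two sets of coordinates specified in the choice of labels, while $t'$ takes different values on them.

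Fix $(j,\pi)$. For each $j'$ let $\pi_0$ minimize $\|t-t'\|_1$. The triangle inequality gives $\|t-t'\|_1\ge r|\pi'-\pi_0|/2$ for every $\pi'$. Therefore

$$
\sum_{j',\pi'}2^{-\|t-t'\|_1}\le1+5B2^{-r/8}\le2.
$$

Multiply this over the $P$ windows. It follows that at most $2^{P+D}$ fillings have patterns within $D$ cells of that of a given filling. Two patterns in the same $\varepsilon$-ball differ on at most $2\varepsilon/\kappa$ cells, which proves (6). ∎

Layers with different numbers of inputs will be put in different tables. The next lemma shows that this loses little.

**Lemma 4** *Suppose each interval $[2^j,2^{j+1})$ contains the row counts of at most $J$ tables. For $0<\eta<1$,*

$$
\sum AB\log B\ge(1-\eta)\sum AB\log(P/A)-C_{J,\eta}P.
$$

*Proof.* The sum of $(A/P)^\eta$ over the tables is bounded in terms of $J$ and $\eta$. Gibbs' inequality for the probabilities $AB/P$ therefore gives

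$$
\sum AB\log\frac P{AB}\le\eta\sum AB\log\frac PA+C_{J,\eta}P.
$$

Now use $\log B=\log(P/A)-\log(P/AB)$. ∎

### 3.2 COMPUTING A PATTERN

Let $V_k$ be the space of affine combinations of the outputs of layer $k$, regarded as functions of $x$. For any $g\in V_k$, the function $[g\ge0]$ can be a node of layer $k+1$. Copying a binary member of $V_k$ costs one node. So does a conjunction of such members and their negations. Members of $V_k$ take finitely many values, and $K$ will denote a coefficient large enough to dominate the other terms in its expression.

**Addresses.** Using $2^\gamma-1$ nodes of layer 1, we can put in $V_1$ every function of the first $\gamma$ binary digits of one coordinate. Thus $N$ nodes and $d$ coordinates supply

$$
\beta(N,d)=\begin{cases}N,&N\le d,\\ d\lfloor\log(1+N/d)\rfloor,&N>d\end{cases}
$$

independent uniform digits. We call them *address digits*, and copy them forward as needed.

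**The standard layout.** For each table let $r$ be the power of two in $[128\log B,256\log B)$, and put $Z=\sum ABr$. Then

$$
Z\le256\sum AB\log B\le256E. \tag{7}
$$

Written in binary, the triples $(a,i,v)$ of one table occupy a cube of at most $4ABr$ strings. By Kraft's inequality we can give the tables prefixes that make these cubes disjoint among strings of length $\lceil\log4Z\rceil$. Another $q$ digits give $p$, so we may take $\kappa=1/(8Z2^q)$. If layer $k$ contributes to just one table, $R_k$ denotes the set of inputs with that table's prefix.

**Storage.** Suppose $V_{k-1}$ contains the digits of $i$ and $p^{(k)}$, and the $r$ indicators of the values of $v$. Suppose it also contains *selectors*, meaning functions equal to $[a\ge1],\dots,[a\ge A-1]$ on the cells of the table. Then $G_j$ agrees on those cells with a member of $V_{k-1}$. Each storage node is therefore realized by one node of layer $k$.

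**Accumulation.** Let $s_k$ be the signed sum of the storage nodes of layer $k$, and let a further node of that layer compute $f_k=[x\in R_k]$. Starting from $y_2=0$, define $y_{k+1}\in V_{k+1}$ with three nodes:

$$
y_{k+1}=[y_k-f_k\ge1]+[y_k+s_k-K(1-f_k)\ge1]-[y_k+s_k-K(1-f_k)\ge2]. \tag{8}
$$

This equals $y_k$ where $f_k=0$. It equals $y_k+s_k$ modulo 2 where $f_k=1$ and $s_k\in\{0,1\}$. If layer $k$ stores nothing, we simply copy $y_k$. After the last storage layer, $y$ equals the pattern on every cell.

## 4 NUMBER OF BITS NEEDED TO DESCRIBE THE NETWORK

**Theorem 5** *There is an absolute $\varepsilon_0>0$ such that, for all $n\ge2$, all depths and widths, and all $0<\varepsilon\le\varepsilon_0$,*

$$
c_n\Phi(\varepsilon)\le\mathcal H_\varepsilon\le C\Phi(\varepsilon).
$$

*Here $c_n>0$ depends only on $n$. It can be taken absolute if $L=1$ or $n\ge4\log W$.*

**Theorem 6** *Consider a sequence of architectures with $L\ge2$, and accuracies $\varepsilon\to0$. Put $M=\min(W/\varepsilon,m_1)$. Suppose that*

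1. *$\min_kn_k/\log n_1\to\infty$;*
2. *$nn_1\log(n_1/\varepsilon)=o(S)$;*
3. *$M=O(n_1^d)$ and $S=o(n_1^d)$ for some fixed integer $d$ with $2\le d\le n$.*

*Then*

$$
\mathcal H_\varepsilon=(1+o(1))\sum_{k=2}^Ln_{k-1}n_k\log\frac{M}{n_{k-1}}. \tag{9}
$$

For fixed $n$ we can take $d=n$. Condition 3 then says that $S$ is small compared with the number of cells of the first layer. The example in the abstract is the case of equal widths.

Since the upper bounds hold for all measures, the uniform distribution has the largest possible entropy, to within the precision of each theorem. Both upper bounds come from Proposition 2. We prove the lower bound of Theorem 5 one term at a time, and then prove Theorem 6.

### 4.1 THE FIRST LAYER

We show that

$$
\mathcal H_\varepsilon\ge cnn_1\log(n_1/\varepsilon). \tag{10}
$$

Centre the cube at the origin. Its projection on any plane has a log-concave density with covariance $I/12$. Such a density is at most $C$ everywhere, and at least $c$ on a square $[-c_0,c_0]^2$, where $c_0\le1$ is absolute [10, Theorem 5.14]. Log-concavity and unit mass then force exponential decay. In particular the density at $y$ is at most $C/(1+|y|)$.

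Suppose $n_1\ge2$ and put $N=\lfloor n_1/2\rfloor$. Choose $N$ points $(\phi_i,t_i)$ of a square grid in $[0,1/8]\times[0,c_0/2]$, with mesh $\rho\le1$ of order $N^{-1/2}$. Their mutual distances $d_{ij}$ satisfy $\sum_{j\ne i}1/d_{ij}\le CN$. Let $w_i$ be a unit vector within angle $\rho/10$ of $(\cos\phi_i,\sin\phi_i,0,\dots,0)$, and define

$$
U_i=\{t_i-\tau\le w_i\cdot x\le t_i\},\qquad \tau=c_1/N,
$$

where $c_1$ is small. The indicator of $\bigcup_iU_i$ needs $2N$ nodes in layer 1 and one node in each later layer.

We first bound overlaps. For $i\ne j$, let $\theta$ be the angle between $w_i$ and $w_j$. A parallel sub-slab of $U_i$ of width at most $\delta$ meets $U_j$ in a set whose projection on the span of $w_i,w_j$ has area at most $C\delta\tau/\theta$. On that projection, $\theta|y|\ge|t_i-t_j|-\tau$. The overlap therefore has volume at most

$$
\frac{C\delta\tau}{\theta+|t_i-t_j|-\tau}\le\frac{C\delta\tau}{d_{ij}}. \tag{11}
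$$

If $\theta=0$, the overlap is empty.

Now take a second system of directions $w_i'$, with slabs $U_i'$. Suppose $w_i'=w_i\cos\theta+\xi\sin\theta$, where $\xi$ is a unit vector orthogonal to $w_i$, $\theta\ge\delta$ and $\delta\le\tau$. The set

$$
D_i=\{t_i-c_0\delta/8\le w_i\cdot x\le t_i,\quad c_0/2\le\xi\cdot x\le c_0\}
$$

has volume at least $c\delta$ and lies in $U_i$. It misses $U_i'$, because $\theta\le1/5$ and, on $D_i$,

$$
w_i'\cdot x\ge w_i\cdot x-c_0\theta^2/2+(c_0/2)\sin\theta>t_i.
$$

By (11), removing all $U_j$ and $U_j'$ with $j\ne i$ deletes volume at most $C\delta\tau N$ from $D_i$. For small $c_1$ this leaves at least half of $D_i$. The remaining sets are disjoint. Hence the two unions differ in volume at least $c\delta$ times the number of indices whose directions differ by at least $\delta$.

Take $\delta=C_1\varepsilon/N$ with $C_1$ large. If $\varepsilon_0$ is small, then $\delta\le\tau$, and each $w_i$ has $Q$ choices that are $\delta$-separated, where

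$$
Q\ge(c\rho/\delta)^{n-1}\ge(N/\varepsilon)^{(n-1)/2}\ge16.
$$

Greedy selection gives $Q^{N/2}2^{-N}\ge Q^{N/4}$ systems, any two differing in at least $N/2$ indices. Their unions are more than $2\varepsilon$ apart, which proves (10). For $n_1=1$, use the half-spaces $\{w\cdot x\le0\}$ and the same set $D_1$ with $t_1=0$.

### 4.2 THE LATER LAYERS

It remains to show that $\mathcal H_\varepsilon\ge c\min(S_\ell,m_{\ell-1})$ for each $\ell$. A node of layer $\ell+1$ can serve as the output, so we may take $\ell=L$. We treat two settings together. In the *general setting*, constants other than $\zeta$ and $\varepsilon_0$ may depend on $n$. In the *high-dimensional setting*, $n\ge4\log W$ and all constants are absolute.

Choose a small absolute $\zeta\le1/8$, and then small $\varepsilon_0$ and $c_*$. Define an integer $h$ by

$$
2^h\le c_*\min(S,m_{L-1})<2^{h+1}.
$$

Our aim is $\mathcal H_\varepsilon\ge c2^h$. By (10), we may assume that $h$ and $2^h/n_1$ exceed large constants. Put

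$$
q_k^*=\min(\log(1/\varepsilon),\ \log m_{k-1}-h),\qquad q_k=\lfloor\zeta q_k^*\rfloor,\qquad q=q_2.
$$

The $q_k$ are nonincreasing and at least 8. Since $n_k\ge\log m_k$,

$$
n_k\ge h+q_{k+1}+4\qquad(1\le k<L). \tag{12}
$$

We claim that layer 1 can supply $h+q$ digits. Write $\beta=\beta(n_1,n)$. If $n_1\le n$, then $\beta=\log m_1$ and the claim is clear. Otherwise $\beta\ge n$ and $\log m_1\le\beta+3n\le4\beta$.

- In the general setting, $h+q\le\log m_1-\frac12\log(1/c_*)\le\beta$ for small $c_*$.
- In the high-dimensional setting, $q\le\zeta\log m_1\le\beta/2$. Also $h\le\beta/2$, because $\beta$ is large and

$$
h\le\log S\le n/4+\log(2+\log m_1). \tag{13}
$$

Call layer $k$ *narrow* if $n_k\le2^{11}h$, and *wide* otherwise. Suppose $k\ge3$, layer $k-1$ is wide, and layer $k$ is narrow. Then $n_k\le n_{k-1}$, and $n_k\le2^{11}n_{k-2}$ by (12). The function $u\log(2+z/u)$ increases in both $u$ and $z$, so $T_k\le2^{11}T_{k-1}$. Thus one of the following three sets of indices contributes at least $cS$ to $S$.

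**Case 1: $k\ge3$, with layers $k-1$ and $k$ both wide.** Divide the indices into four classes: $\{L\}$, $\{L-1\}$, the remaining even indices, and the remaining odd ones. Keep a class contributing at least $cS$, and store only in its layers.

For each retained $k$, take a power of two $A_k\in(n_{k-1}/4,n_{k-1}/2]$ and an even $B_k\in[n_k/4,n_k/2]$. Layers with the same $A_k$ form one table with $A_k$ rows.

Suppose first that $8Z\le2^h$. Use the standard layout, with layer $k$ retaining only $q_{k+1}$ digits of $p$. By (12), every layer before $L$ has room for the address, $f_k$ and the accumulation. In a wide layer, these nodes and $r\le256h$ indicators occupy at most half the width. The other half holds the selectors or the storage nodes. No layer needs both.

For a class consisting of one layer, $[s_k\ge1]$ is the answer. For the other classes, accumulation ends by layer $L-1$. So Lemma 3 applies. We have $E\ge8P$, and (7) gives $2\varepsilon/\kappa\le C\varepsilon^{1-\zeta}E\le E/4$. Hence $\mathcal H_\varepsilon\ge E/4$.

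Since $\min(W/\varepsilon,m_{k-1})\le S2^{q_k^*}$, Lemma 4 with $\eta=1/2$ yields

$$
cS\le\sum_kA_kB_k\left(q_k^*+\log\frac P{A_k}+\log\left(2+\frac SP\right)\right)\le C\bigl(E+\sqrt{ES}\bigr). \tag{14}
$$

Thus $E\ge cS$, as required.

If $8Z>2^h$, shrink the system one step at a time. Delete tables, smallest first, until one remains; then delete its rows until one remains; then delete oppositely signed pairs of nodes lying in a common layer. Stop as soon as $8Z\le2^h$. Each step divides $Z$ by at most 4. The same construction now gives $\mathcal H_\varepsilon\ge E/4\ge cZ\ge c2^h$.

**Case 2: $k=2$, with layer 1 wide.** If $n_2=1$, then

$$
cS\le T_2\le n_1\log(1/\varepsilon)+C\sqrt{n_1S},
$$

and (10) suffices. Otherwise use one table in layer 2, with $A=\lfloor n_1/2\rfloor$ and $B=2\lfloor n_2/2\rfloor$. If necessary, delete pairs of nodes until $8Z\le2^h$. This is possible because $2^h/n_1$ is large.

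Let the rows be $A$ equal intervals of $x_1$, so that the selectors are nodes of layer 1. The remaining nodes of that layer supply the other fields as follows.

In the general setting, take $\gamma$ digits of each of $x_2,\dots,x_n$, where $n_1/4n<2^\gamma\le n_1/2n$. They suffice because

$$
2Br2^q\le2^{h+q}/A\le C\sqrt{c_*}\,m_1/n_1\le2^{(n-1)\gamma}.
$$

Read $v$ from $x_2$ alone, so that its indicators lie in $V_1$. This is possible since $r\le256n\log(n_1+1)\le2^\gamma$ when $h$ is large.

In the high-dimensional setting, read $v$ from $x_2$ using at most $r\le n_1/4$ nodes. The other coordinates supply $\beta'=\beta(\lfloor n_1/4\rfloor,n-2)\ge c\log m_1$ digits. For small $\zeta$ we have $q\le\beta'/2$. We also have $h\le\beta'/2$: this follows from wideness if $\lfloor n_1/4\rfloor\le n-2$, and from (13) otherwise. These digits therefore suffice for $i$ and $p$.

In both settings the cells have volume at least $1/(8Z2^q)$, and $[s_2\ge1]$ computes the pattern. The estimates of Case 1 give $\mathcal H_\varepsilon\ge c2^h$.

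**Case 3: $k\ge2$, with layer $k-1$ narrow.** Each such term is at most $Ch^2n_k$. Hence one of the four classes of layers above contains at least $cS/h^2$ nodes. We store in that class, and now reset $q$ and all $q_k$ to zero.

There may be no room for selectors. We replace them with disjoint Hamming spheres, a device used by Lupanov in circuit synthesis. Put

$$
A=r=\lfloor h/8\rfloor,\qquad b=\lfloor r/128\rfloor,\qquad B=2^b.
$$

Split an $h$-digit address as $(\omega,\alpha,\alpha',i)$, where $\alpha$ and $\alpha'$ have $r$ digits and $i$ has $b$ digits. At least $h/2$ digits remain for $\omega$. A shortened Hamming code of length $r$ has minimum distance 3 and between $2^r/(2r)$ and $2^r/r$ words.

Form one table for each prefix $\omega_0$ and each pair of codewords $\alpha_0,\alpha_0'$. Its cell $(a,i,v)$ is the address with $\omega=\omega_0$ in which $\alpha$ differs from $\alpha_0$ only at place $a$, and $\alpha'$ differs from $\alpha_0'$ only at place $v$. These tables are disjoint. They need at most $2^h/r^2$ storage nodes, and $P\ge2^h/(4r)$.

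On a table, all functions of $a$ and all functions of $v$ are affine in the address digits. Hence so is $G_j$. With $\operatorname{dist}$ denoting Hamming distance, the integer-valued affine function

$$
\Delta=(\operatorname{dist}(\alpha,\alpha_0)-1)+h(\operatorname{dist}(\alpha',\alpha_0')-1)+h^2\operatorname{dist}(\omega,\omega_0)
$$

vanishes exactly on that table. The nodes $[G_j+K\Delta\ge0]$ fire correctly on the table. Off it they all agree, so their signed sum in each layer is zero.

Group storage nodes in bundles of $N$, half of each sign, where $N$ is the power of two in $(h/4,h/2]$. Each bundle belongs to one table, and $N$ divides $B$. A wide layer holds $\lfloor n_k/2N\rfloor$ bundles and uses $f_k=1$ in (8).

A narrow layer holds one bundle by borrowing $N$ of the nodes that carry $\omega$. The $j$th borrowed node computes

$$
[\omega_j\ne\omega_{0,j}]\ \vee\ \bigl([\omega=\omega_0]\wedge[G_j+K\Delta\ge0]\bigr).
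$$

This is a single threshold function. It is the indicator that

$$
K_2[\omega_j\ne\omega_{0,j}]-K_1\operatorname{dist}(\omega,\omega_0)+G_j+K\Delta\ge0,\qquad K\ll K_1\ll K_2.
$$

Use $f_k=[\omega=\omega_0]$ in (8). The next layer stores nothing. It recovers $[\omega_j\ne\omega_{0,j}]$ as the conjunction of the borrowed node with $1-f_k$. A width of $h+4$ suffices throughout.

The class thus supplies at least $cS/h^2\ge2^h/r^2$ storage nodes, if $c_*$ is small. If it is $\{L\}$ or $\{L-1\}$, that layer is wide and $[s_k\ge1]$ is the answer. Otherwise accumulation ends by layer $L-1$. Lemma 3 with $\kappa=2^{-h}$ gives

$$
\mathcal H_\varepsilon\ge(b-4)P-2\varepsilon2^h\ge c2^h.
$$

This completes the proof of Theorem 5. ∎

### 4.3 THE LEADING TERM

We now prove Theorem 6. Its hypotheses imply that $n_1\to\infty$. They also imply, far enough along the sequence, that $W\le M$ and $\min(W/\varepsilon,m_k)=M$ for every $k$. Since $M/n_{k-1}\ge n_k$, we have $S/W\to\infty$, and the sum in (9) is $(1+o(1))S$. The upper bound follows from (4).

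For the lower bound we cannot afford separate selectors and storage nodes. Each node will do both jobs, on different parts of the cube.

**The tables.** Fix a small $\eta>0$. Let $N_k$ be the largest number of the form $2\lceil(1+\eta)^j\rceil$ not exceeding $(1-\eta)n_k$. Eventually $N_k\ge(1-3\eta)n_k$ for all $k$. Layer $k\ge2$ contributes $N_k$ storage nodes to a table with $N_{k-1}$ rows.

Layers 2, 3 and $L$, where present, have tables to themselves. Other layers share a table when they have the same row count and the same parity. Thus consecutive layers never share a table, and Lemma 4 applies with $J$ depending only on $\eta$.

Choose $r$ as in the standard layout. Since $B\le W/A$, (7) gives $Z\le CS$. Set every $q_k$ equal to

$$
q=\left\lfloor\log\min\left(\frac\eta\varepsilon,\ \frac{c_\eta n_1^d}{S}\right)\right\rfloor, \tag{15}
$$

where $c_\eta$ is small and may also depend on $d$. Both entries in the minimum tend to infinity.

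**The addresses.** Use $N_1$ nodes of layer 1 to divide $R_2=\{x_1<1/2\}$ into $N_1$ equal rows. Use the remaining nodes to obtain $\gamma$ digits of each of $x_1,\dots,x_d$, where $\eta n_1/2d<2^\gamma\le\eta n_1/d$.

- The table of layer 2 reads $(i,v,p)$ from the digits of $x_2,\dots,x_d$. It reads $v$ from $x_2$ alone, which is possible since $r=O(\log n_1)$.
- The table of layer 3 lies in $R_3=\{1/2\le x_1<3/4\}$. It reads its row index from the digits that hold the window index of layer 2's table. Both indices have $N_2$ values. Its other fields use other digits.
- The remaining tables have the standard layout inside $\{x_1\ge3/4\}$.

By (15), $Z2^q\le Cc_\eta n_1^d$, so there are enough digits in all three cases. Every cell has volume at least $\kappa=1/(32Z2^q)$.

**The two jobs.** In layer 2, the threshold $\tau_j$ in (5) is a step function of $x_1$. If $L>2$, give it the value $(2^q+1)j-1/2$ on $\{x_1\ge1/2\}$, for $j=1,\dots,N_2$. There node $j$ computes $[i\ge j]$. These are the selectors that layer 3 needs.

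For $3\le k<L$, let $a'$ be the row index of the table of layer $k+1$. Storage node $j$ of layer $k$ computes

$$
\Bigl[\,G_j+K\,[x\in R_{k+1}]\bigl(a'-j+\tfrac12\bigr)\ge0\,\Bigr]. \tag{16}
$$

On $R_k$ the added term vanishes, so the node stores as before. On $R_{k+1}$ it is the selector $[a'\ge j]$. To put the added term in $V_{k-1}$, let layer $k-1$ compute the indicator of $R_{k+1}$ and its conjunction with each digit of $a'$. These are conjunctions of address digits and their negations, which lie in $V_{k-2}$. By induction, every storage layer has its selectors.

In layer $L$, use $[G_j+K[x\notin R_L]\ge0]$, with the indicator of $R_L$ supplied by layer $L-1$. Then $s_L=0$ off $R_L$. Also $y_L=0$ on $R_L$, because no earlier layer shares that table. Hence $y_L+s_L\in V_L$ is the pattern, and the output node can copy it.

Besides its storage nodes, each layer $k\ge2$ uses only address digits, the conjunctions just described, indicators of $v$, and the nodes for (8). These number $O(\log n_1)$, so they fit in the spare $\eta n_k$ nodes by condition 1.

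**The count.** By (15) and condition 3,

$$
q\ge\log(M/W)-\log(S/W)-O_\eta(1).
$$

We also have $P\ge(1-3\eta)^2W$. Lemma 4 therefore gives

$$
E\ge(1-\eta)\sum_{k=2}^LN_{k-1}N_k\log\frac M{n_{k-1}}-W\log\frac SW-O_\eta(W)\ge(1-7\eta)S-o(S).
$$

Finally, $4P=o(S)$ and $2\varepsilon/\kappa\le64\eta Z\le C\eta S$. Lemma 3 yields $\mathcal H_\varepsilon\ge(1-C\eta-o(1))S$. Letting $\eta\to0$ proves Theorem 6. ∎

The networks in [17] have a linear output with values in $[0,1]$. Theorem 6 also holds for a linear output truncated to $[0,1]$, provided $n_L\log(1/\varepsilon)=o(S)$. The lower bound is unchanged, since our pattern lies in $V_L$. For the upper bound, the covering estimate of Theorem 1 holds for $[0,1]$-valued classes of pseudo-dimension $D$ [7]. The output node therefore costs $O(n_L\log(1/\varepsilon))$ bits.

## 5 FURTHER WORK

One reason for wanting the entropy is its bearing on learning. Long [9] showed that learning half-spaces under the uniform distribution on the sphere requires the number of examples given by the distribution-free lower bound. Theorem 5 gives a counterpart for networks on the cube.

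**Corollary 7** *Let $n\ge2$, let all hidden widths be at least 2, and let $\varepsilon\le\varepsilon_0/2$. The number of uniformly distributed noiseless examples needed to learn every network of the architecture to error $\varepsilon$, with probability at least $1/2$, is of order $\Phi(\varepsilon_0)/\varepsilon$. The constants are as in Theorem 5. The same order suffices for every input distribution.*

*Proof.* Let $D$ be the VC dimension. Under the uniform measure on a shattered set of size $D$, the $\varepsilon_0$-entropy is at least $cD$. Hence $D\le C\Phi(\varepsilon_0)$ by Proposition 2. Hanneke [5] proved that $O(D/\varepsilon)$ examples suffice at fixed confidence.

For the converse we use the counting argument of Benedek and Itai [3]. Remove one node from each hidden layer, which changes $\Phi$ by a bounded factor. Theorem 5 gives $2^H$ functions more than $\varepsilon_0$ apart, with $H\ge c_n\Phi(\varepsilon_0)$. By (10), we may assume $\varepsilon_0$ was chosen so that $H\ge4$.

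Compress these functions into the slab $x_1\le\theta=2\varepsilon/\varepsilon_0$. Use the spare nodes to carry the slab's indicator and force the output to zero outside it. The resulting functions are more than $2\varepsilon$ apart.

Among $N$ examples, at most $4\theta N$ fall in the slab with probability at least $3/4$. Given such sample points and its own random choices, the learner has at most $2^{4\theta N}$ possible answers. Each is accurate for at most one target. Averaging over the targets, success requires $2^{4\theta N}\ge2^H/4$. Hence $N\ge H/(8\theta)$. ∎

Three questions are left open. First, we do not know the leading constant when the first layer carries a fixed fraction of the entropy, as it does with one hidden layer. That layer reads the input directly, so it cannot change jobs as in (16). Second, when $n<4\log W$ our lower constant depends on $n$, because we use grids in place of general hyperplane arrangements. Third, the upper bounds use the discreteness of threshold nodes, and our argument does not determine the entropy of sigmoidal networks with unrestricted weights.
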